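# Failure of Convergence of the Glauber Dynamics for Sampling Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Glauber dynamics for the hard-core model on a line graph, where the independent sets are matchings. On graphs of bounded degree this model has no phase transition. At every activity $\lambda$ the Gibbs measure is unique, correlations decay exponentially, and the dynamics on a finite graph mixes in $O(n\log n)$ steps. We show that the infinite volume dynamics can nevertheless fail to converge. For every $\lambda\ge 1000$ there is a tree of bounded degree, depending on $\lambda$, and an initial distribution from which the law of the matching is a nonconstant periodic function of time.

We also prove a complementary result on exact sampling. For any $c>2.35$ and large even $\delta$, coupling from the past with the Häggström–Nelander bounding chain takes exponential time at $\lambda=c/\delta$ on certain $\delta$-regular line graphs. For $c<e$ this is below the uniqueness threshold.

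## 1 Introduction

The hard-core measure on a graph $G$ gives an independent set $\sigma$ weight $\lambda^{|\sigma|}$. If $G$ is the line graph of a graph $H$, its independent sets are the matchings of $H$, and the model is called the monomer-dimer model. Call a vertex of $H$ *free* if no edge of the matching covers it. In continuous time, the Glauber dynamics has two moves:

- Each edge of the matching is removed at rate $1$.
- Each edge with two free endpoints is inserted at rate $\lambda$.

When $H$ has $n$ edges, a unit of time corresponds to $(1+\lambda)n$ steps of the usual discrete chain. The same rules define a Markov process on any infinite graph of bounded degree [16].

Luby and Vigoda [17] used a coupling to prove fast mixing for $\lambda<\frac{2}{\delta-2}$ on triangle-free graphs of maximum degree $\delta$. They discuss two further matters. One is the close connection between convergence of the dynamics and uniqueness of the Gibbs measure. The other is that their coupling leads to exact sampling. Fast mixing is now known in a much wider range. We show that neither of these companions extends to all of that range.

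Our main result (Theorem 6) is that for every $\lambda\ge1000$ there is a tree of bounded degree on which the dynamics for matchings has a nonconstant periodic solution. The tree has three kinds of vertices, and all edges have the same activity. It follows that the dynamics has a stationary measure that is not the Gibbs measure. If parallel edges are allowed, the same holds for every $\lambda>0$.

The mechanism is as follows. A static change in the environment of an edge is always damped as it passes through the edge. An oscillating change can be amplified, provided that it reaches the two endpoints with the right phase difference. We place such amplifiers along a tree, so that an oscillation imposed arbitrarily far away arrives at the root with fixed size.

### 1.1 Related Work on Sampling

Weitz [21] proved decay of correlations on all graphs of maximum degree $\delta$ for $\lambda<\lambda_c(\delta)=\frac{(\delta-1)^{\delta-1}}{(\delta-2)^\delta}$. This threshold exceeds $e/\delta$. Polynomial mixing in this range is due to Anari, Liu and Oveis Gharan [1], and $O(n\log n)$ mixing for bounded degree to Chen, Liu and Vigoda [4].

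For matchings there is no threshold. Heilmann and Lieb [10] showed that the partition function has only real, negative zeros; see also van den Berg [3]. For every fixed $\lambda$ and degree bound, Bayati et al. [2] proved that influences decay exponentially with distance under arbitrary conditioning. This property, strong spatial mixing, implies uniqueness of the Gibbs measure. Under the same assumptions the dynamics mixes in $O(n\log n)$ steps [4]. All of these results apply to our tree and its finite subgraphs.

### 1.2 Exact Sampling

Luby and Vigoda record an observation of Propp and Wilson that coupling proofs of their kind also bound the running time of coupling from the past [19]. For the hard-core model, that algorithm uses the bounding chain of Häggström and Nelander [8]. It is natural to ask whether it stays efficient up to $\lambda_c(\delta)$, as some other exact samplers do [22]. Theorem 8 shows that it does not.

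### 1.3 Infinite Volume Dynamics

Whether uniqueness of the Gibbs measure forces a reversible dynamics to converge is a question going back to Liggett; see [12, 16]. It does for monotone systems, including the hard-core model on bipartite graphs. On $\mathbb Z^d$, suitable spatial mixing conditions give exponentially fast convergence [5, 18, 20]. In dimensions one and two, Holley and Stroock [11] showed that stationary measures of stochastic Ising models are Gibbs measures, and Jahnel and Köppl [12] excluded periodic behavior.

The closest earlier work is that of Lammers and Toninelli [15]. They found non-reversible stationary measures for the Ising dynamics on a tree with non-uniform couplings. Their example is at low temperature, where there are many Gibbs measures. Jahnel and Külske [13] constructed periodic solutions for a non-reversible dynamics. In our example the dynamics is reversible and strong spatial mixing holds.

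Some ingredients of our proof are familiar. Replacing many weak neighbors by Poisson arrivals is the reduced load approximation from loss networks [14]. The weights in Section 3.3 are of the kind used by Hayes [9]. The amplifier has an electrical analogue: passive resistor-capacitor networks can have voltage gain greater than one [6].

## 2 Machinery

### 2.1 Background

We write $P_t$ for the semigroup of the dynamics. A frequency $\omega>0$ will be chosen in Section 3.2, and *periodic* always means of period $\tau=2\pi/\omega$. For a periodic function $x$, let $\langle x\rangle$ be its mean over a period, and let $\|x\|=\langle|x|^2\rangle^{1/2}$. For vectors, $|\cdot|$ is the $\ell_1$ norm.

We need the standard bound on the speed of propagation. Consider two copies of the dynamics with degrees at most $\Delta$ and insertion rates at most $\lambda$. Suppose their graphs, rates and initial states agree within distance $R$ of a finite set $S$ of edges. Give common edges the same Poisson clocks. A disagreement can reach $S$ only if clocks ring in order along a sequence of $R$ adjacent edges. Hence

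$$\Pr[\text{the copies differ on } S\text{ at time }t]\le |S|\,\frac{(2\Delta(1+\lambda)t)^R}{R!}. \tag{1}$$

This tends to $0$ as $R\to\infty$, uniformly for $t\le R/(12\Delta(1+\lambda))$.

We also need a perturbation bound for finite chains.

**Lemma 1** *Let $Q(t)$ be a periodic generator on a finite set. Suppose there is a state that the chain occupies at the end of any interval of length $\tau$ with probability at least $c$, from any start. Let $z(t)$ be a periodic vector with entries summing to zero, and suppose $z'=zQ+r$. Then $\sup_t|z(t)|\le\tau\langle|r|\rangle/c$.*

**Proof.** Transition matrices do not increase the $\ell_1$ norm. Over a period they contract vectors of sum zero by a factor $1-c$. So $|z(t)|\le(1-c)|z(t-\tau)|+\tau\langle|r|\rangle$, and $z(t-\tau)=z(t)$. □

### 2.2 Coupling

We will run the dynamics on finite rooted trees in which some insertion rates are periodic functions of time. We use the following clocks, defined for all real times.

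- Each edge has an *insertion clock*, which rings at its insertion rate. At a ring the edge is inserted if both endpoints are free.
- Each vertex has a *removal clock* of rate $1$. At a ring, if the vertex is matched to one of its children, that edge is removed.

Almost surely there are intervals arbitrarily far in the past in which every removal clock rings and no insertion clock does. The clocks therefore determine a unique trajectory on the whole time axis. Its law at time $t$ is the unique periodic solution of the forward equation. By uniqueness, this law depends continuously on the rates. We always use this trajectory, and we couple a tree with a subtree by sharing clocks.

Two simple principles will be used. First, if a bounded function on the real line satisfies $p'\le A-Bp$ with $B>0$, then $p\le A/B$. Second, during one period the expected number of transitions into a set of states equals the expected number out of it.

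## 3 Analysis of Glauber Dynamics

Throughout this section $\lambda\ge1000$ is fixed. The letters $C,c$ and the $O(\cdot)$ notation denote positive constants depending only on $\lambda$ and $\omega$.

### 3.1 The Tree

Set

$$f=\frac{10}{100+\lambda},\qquad \eta=\frac f{19},\qquad \kappa=9(f+\eta).$$

For a large integer $D$, let $D_0=\lceil\eta D\rceil$ and $D_1=\lceil\kappa D\rceil$. Since $\kappa<0.09$, we have $2D_1\le D$. The infinite tree $\mathcal T_D$ has three kinds of vertices:

- A *twin* is adjacent to one other twin and to $D_1$ hubs.
- A *hub* is adjacent to $D+1$ twins and to $D_0$ leaves.
- A *leaf* is adjacent to one hub.

Two adjacent twins form a *cell*. Root the tree at a hub. In each cell, the twin nearer the root is the *head* and the other is the *mate*.

We define finite rooted subtrees $B_n$ recursively. The tree $B_0$ is a single vertex, called a *terminal*; we do not count terminals as leaves. The tree $B_{n+1}$ starts with a cell, rooted at its head. The head has $D_1-1$ hubs as children and the mate has $D_1$. The children of each of these hubs are $D_0$ leaves and the roots of $D$ copies of $B_n$.

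We drive the dynamics on $B_n$ at the terminals. For an amplitude $0\le s\le f/2$, let

$$x_0(t)=f+\sqrt2\,s\cos\omega t.$$

Two time shifts $\varphi_1,\varphi_2$ will be chosen below. The edge above a terminal has insertion rate $\lambda x_0(t+j_1\varphi_1+j_2\varphi_2)$. Here $j_1$ counts the hubs above the terminal whose parent is a head, and $j_2$ counts those whose parent is a mate. All other insertion rates are $\lambda$. For $n\ge1$, let

$$x_n(t)=\Pr[\text{the root of }B_n\text{ is free at time }t].$$

Inside $B_{n+1}$, the copies of $B_n$ attached to the hubs of the head have their rates shifted in time by $\varphi_1$. Those attached to the hubs of the mate are shifted by $\varphi_2$.

Hubs are rarely free. For a hub $w$, consider the removal clocks of $w$ and of its parent (if any), and the insertion clocks of its $D_0$ leaf edges. Let $W_w(t)$ be the event that the last of these to ring before time $t$ was a removal clock. After a leaf edge rings, $w$ is certainly matched. So $w$ can be free at time $t$ only if $W_w(t)$ occurs. At all times we have

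$$\Pr[w\text{ free}]\le\Pr[W_w]\le\frac{2}{\lambda D_0},\qquad \Pr[e\text{ matched}]\le \frac CD,\qquad \Pr[w,w'\text{ free}]\le\frac C{D^2}. \tag{2}$$

Here $e$ is any edge at $w$, and $w'$ is any other hub. The last two bounds follow from the first principle of Section 2.2. The edge $e$ is inserted at rate at most $\lambda\Pr[w\text{ free}]$ and removed at rate $1$. The event that both hubs are free is entered at rate at most $\Pr[w\text{ free}]+\Pr[w'\text{ free}]$, and while it holds it is left at rate at least $\lambda D_0$.

It follows from (2) that $|x_n'|\le C$ for all $n$.

### 3.2 A Single Cell

We first study the limit of the recursion as $D\to\infty$. Consider an edge $ab$ and a chain with five states $00,10,01,11,*$. In state $*$ the edge $ab$ is matched. In the other states, the digits record whether $a$ and $b$ are matched to the outside. The transitions are:

- When $a$ is free it becomes matched to the outside at rate $y_1(t)$. For $b$ the rate is $y_2(t)$.
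- State $00$ moves to $*$ at rate $\lambda$.
- Every matched edge is removed at rate $1$.

Given a continuous periodic $x$ with values in $[0,1]$, set

$$y_j(t)=\frac{\kappa}{\eta+x(t+\varphi_j)},\qquad j=1,2.$$

Let $Q_x(t)$ be the resulting generator. Let $F(x)(t)$ be the probability that $a$ is free in its periodic solution. The rates $y_j$ are at most $\kappa/\eta$. So Lemma 1 applies to $Q_x$, using the state $00$, with a constant independent of $x$.

If $x\equiv f$, then $y_1=y_2=9$. The stationary weights are $1,9,9,81,\lambda$, so $F(f)=f$.

**Lemma 2** *There are $\omega,\varphi_1,\varphi_2$, depending only on $\lambda$, such that*

$$\|F(x)-f-\Lambda(x-f)\|\le C\|x-f\|^2,$$

*where $\Lambda$ multiplies $e^{im\omega t}$ by a number $g_m$, and*

$$g:=|g_{\pm1}|>1,\qquad h:=\sup_{m\ne\pm1}|g_m|<1.$$

**Proof.** Let $\pi_f$ be the stationary law of $Q_f$, and let $\pi_f+z$ be the periodic law of $Q_x$. Then $z'=zQ_x+\pi_f(Q_x-Q_f)$, so Lemma 1 gives $\sup|z|\le C\|x-f\|$. Rewrite the equation as

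$$z'=zQ_f+\pi_f(Q_x-Q_f)+z(Q_x-Q_f).$$

The norm of the last term has mean $O(\|x-f\|^2)$. So does the error made by replacing $y_j$ with $9(1+u_j)$, where

$$u_j(t)=-\frac{19}{20}\cdot\frac{x(t+\varphi_j)-f}{f}.$$

By Lemma 1 again, $z$ is within $O(\|x-f\|^2)$ of the periodic solution of the linearized equation. It remains to compute that solution.

Let $A_1,A_2,E,P$ be the probabilities that $a$ is free, that $b$ is free, that both are free, and that $ab$ is matched. Then

$$A_j'=1-(1+y_j)A_j-\lambda E,\qquad P'=\lambda E-P,$$

$$E'=A_1+A_2+P-(2+y_1+y_2+\lambda)E.$$

In units of $1/(100+\lambda)$, the stationary values of $A_1,A_2,E,P$ are $10,10,1,\lambda$. Consider a Fourier mode $e^{\xi t}$ with $\xi$ imaginary. Denote the amplitudes of the perturbations, in these units, by hats. The linearized equations are

$$(10+\xi)\hat A_j+\lambda\hat E=-90\,\hat u_j,\qquad (1+\xi)\hat P=\lambda\hat E,$$

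$$(20+\lambda+\xi)\hat E=\hat A_1+\hat A_2+\hat P-9(\hat u_1+\hat u_2),$$

where $\hat u_j$ is the amplitude of $u_j$. Put

$$\gamma=\frac{10}{10+\xi},\qquad k=\frac{5\xi}{1+\xi}+\frac{5(20+\xi)}{\lambda},\qquad \zeta=\frac{k-1}{k+\gamma}.$$

Both $\gamma$ and $k$ have positive real part. Eliminating $\hat P$ gives $\lambda\hat E=\frac5k\big(\hat A_1+\hat A_2-9(\hat u_1+\hat u_2)\big)$. Subtracting and adding the equations for $\hat A_1$ and $\hat A_2$ then gives

$$\hat A_1-\hat A_2=-9\gamma(\hat u_1-\hat u_2),\qquad \hat A_1+\hat A_2=-9\gamma\zeta(\hat u_1+\hat u_2).$$

The perturbation of $F$ is $f\hat A_1/10$. So with $\xi=im\omega$,

$$g_m=\frac{171}{400}\,\gamma\left[(\zeta+1)e^{\xi\varphi_1}+(\zeta-1)e^{\xi\varphi_2}\right].$$

For real $\theta$, evaluate $\gamma$ and $\zeta$ at $\xi=i\theta$ and define

$$\Gamma(\theta)=\frac{171}{400}\,|\gamma|\,\big(|\zeta+1|+|\zeta-1|\big).$$

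This function is even and continuous, and $|g_m|\le\Gamma(m\omega)$. Given $\omega$, we choose $\varphi_1,\varphi_2$ so that the two terms of $g_1$ have the same argument. Then $g=\Gamma(\omega)$.

At $\theta=0$ we have $\gamma=1$ and $-1<\zeta<1$, so $\Gamma(0)=0.855$. As $\theta\to\infty$ we have $\gamma\to0$ and $\zeta\to1$, so $\Gamma\to0$.

Now take $\theta=1/5$. Then

$$\gamma=\frac{2500-50i}{2501},\qquad k=\frac{5+25i}{26}+\frac{100+i}{\lambda}.$$

Write $k+\gamma=p+iq$. Since $\lambda\ge1000$, we have $1.19<p<1.30$ and $0.94<q<0.95$. From $\zeta=1-(1+\gamma)/(k+\gamma)$ we get

$$\operatorname{Im}\zeta\ge\frac{1.99\,q}{p^2+q^2}>0.72.$$

Hence $|\zeta+1|+|\zeta-1|\ge|(1+\zeta)+(1-\bar\zeta)|>2.46$. As $|\gamma|>0.999$, this gives $\Gamma(1/5)>1.05$.

The equation $\Gamma=1$ has finitely many solutions. Indeed, $\Gamma=|R_1|+|R_2|$ for rational functions $R_1,R_2$. So $\Gamma=1$ implies $(1-|R_1|^2-|R_2|^2)^2=4|R_1|^2|R_2|^2$. This is a rational equation in $\theta$ that fails for large $\theta$.

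Let $\theta_*$ be the supremum of the nonempty open set $\{\Gamma>1\}$. Choose $\omega>\theta_*/2$ in this set so that no multiple of $\omega$ solves $\Gamma=1$. Then $\Gamma(m\omega)<1$ for every $m\ne\pm1$. These values tend to zero, so $h<1$. □

### 3.3 Potential Function

The dynamics is reversible, so a hub also acts on the branches below it. We show that this effect is small, uniformly in the depth of the branch.

**Lemma 3** *Let $n\ge1$. Let $H$ be a finite rooted tree with periodic rates, containing a hub $w$ with its $D_0$ leaves. Suppose the subtree $B$ rooted at a child $a$ of $w$ is a time-shifted copy of $B_n$. Let $X$ and $Y$ be the dynamics on $H$ and on $B$, with shared clocks. Let $\mathcal E$ be the event that $X$ and $Y$ differ on an edge meeting the top cell of $B$, where $wa$ counts as unmatched in $Y$. For large $D$,*

$$\langle\Pr[\mathcal E]\rangle\le \frac CD,\qquad \langle\Pr[\mathcal E,\ w\text{ free in }X]\rangle\le \frac C{D^2}.$$

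**Proof.** Call the cells and hubs of $B$ *units*. They form a rooted tree in which each unit has at most $D$ children. A unit $K$ *disagrees* if $X$ and $Y$ differ on an edge meeting it. Let $I(K)$ be the expected rate at which $K$ passes from agreement to disagreement, averaged over a period. Our potential function is

$$\Phi=\sum_K D^{-\operatorname{depth}(K)/2}\,I(K),$$

where the top cell has depth $0$.

We first show that disagreements are short. For each unit and each $t$, we give an event of probability at least $c$, depending only on the clocks in $[t,t+1]$, that forces agreement at some moment of this interval.

- Suppose $K$ is a hub. Require that the edge to its parent does not ring. Require also that the parent's removal clock rings in the first half of the interval, and its own in the second half. At that moment the hub is free in both copies.

- Suppose $K$ is a cell. Require that its internal edge and the edge above its head do not ring. Require that the removal clocks of its two twins and of its parent hub each ring exactly once.

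  For each hub $v$ directly below the cell, call a time an *opening* if it is $t$, or a ring of the removal clock of $v$ or of its parent. Consider the insertion clocks of the leaf edges of $v$ and of the edge above $v$. Require that after each opening, the first of these to ring in the interval, if any, is a leaf edge.

  Given the earlier requirements, $v$ has three openings in expectation. So this condition fails with probability at most $3/D_0$, independently for different $v$. It holds for all $v$ with probability at least $(1-3/D_0)^{2D_1}\ge c$. In that case no edge meeting the cell is inserted in either copy, and all such edges are removed by time $t+1$.

A disagreement therefore lasts at most $1/c$ in expectation, whatever the state at its start. This gives

$$\langle\Pr[K\text{ disagrees}]\rangle\le C\,I(K). \tag{3}$$

Next, let $v$ be $w$ or a hub of $B$. Consider the event that $K$ disagrees and $v$ is free in $X$. While it holds, it is left at rate at least $\lambda D_0$. It is entered only when $K$ starts to disagree, or when $v$ is freed while $K$ disagrees. A matched vertex is freed at rate $1$. Balancing entries and exits,

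$$\langle\Pr[K\text{ disagrees},\ v\text{ free in }X]\rangle\le\frac{I(K)+\langle\Pr[K\text{ disagrees}]\rangle}{\lambda D_0}\le\frac CD\,I(K). \tag{4}$$

For $v$ in $B$, the same bound holds with $Y$ in place of $X$.

Now consider how a unit $K$ can start to disagree. Removals preserve its agreement. So do insertions of an internal edge, or of an edge to a leaf or terminal. Two possibilities remain.

- An edge joining $K$ to an adjacent unit $K'$ is inserted in just one copy. Then $K'$ already disagrees, and the hub on this edge is free in at least one copy. By (4), the mean rate of this event is at most $C\,I(K')/D$.
- $K$ is the top cell, and $wa$ is inserted in $X$. By (2), this has rate at most $C/D$.

Thus

$$I(K)\le\frac CD\sum_{K'\sim K}I(K')+\frac CD\,\mathbf 1[K\text{ is the top cell}].$$

Multiply by $D^{-\operatorname{depth}(K)/2}$ and sum over $K$. Each unit has at most one parent and at most $D$ children, so

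$$\Phi\le\frac CD\left(D^{1/2}+D\cdot D^{-1/2}\right)\Phi+\frac CD.$$

For large $D$ this gives $\Phi\le2C/D$. In particular the top cell has $I=O(1/D)$, and the lemma follows from (3) and (4). □

### 3.4 Analysis

We can now compare the true recursion with the map $F$.

**Lemma 4** *For large $D$, all $n\ge0$ and all amplitudes $s$, we have $\sup_t|x_{n+1}(t)-F(x_n)(t)|\le CD^{-1/2}$.*

**Proof.** Let $a$ and $b$ be the head and mate of the top cell of $B_{n+1}$. Let $\pi(t)$ be the law of the state of this cell among the five states of Section 3.2. Its forward equation is the one given by $Q_{x_n}$, except for the terms in which $a$ or $b$ becomes matched to a hub. We estimate these terms.

Fix a hub $w$ that is a child of $a$, and write $x=x_n(t+\varphi_1)$. Let $N$ be the number of free heads among the children of $w$. If $n=0$, set $N=Dx$ instead. When $w$ is free, it becomes matched to a child at rate $\lambda(D_0+N)$.

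For $n\ge1$, run each of the $D$ copies of $B_n$ below $w$ on its own, with the shared clocks. Let $N^*$ count the free roots in these isolated copies. Then $N^*$ is binomial with parameters $D$ and $x$. It is independent of $W_w(t)$, which involves different clocks. Also, $|N-N^*|$ is at most the number of copies whose top cell disagrees. By Lemma 3 and (2),

$$\big\langle \mathbb E\big[\mathbf 1_{w\text{ free}}\,|N-Dx|\big]\big\rangle\le D\cdot\frac C{D^2}+\frac CD\sqrt D=O(D^{-1/2}). \tag{5}$$

For $n=0$ the left side is zero.

Let $q_\sigma(t)$ be the probability that the cell is in state $\sigma$ and $w$ is free. By (2), $q_\sigma=O(1/D)$. Its derivative has three contributions:

- An edge below $w$ is removed. By (2), $w$ is matched to a child with probability $1-O(1/D)$. This contributes $\pi_\sigma+O(1/D)$.
- An edge below $w$ is inserted. This contributes $-\lambda(D_0+Dx)q_\sigma$, up to an error bounded by $\lambda$ times the quantity in (5).
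- The cell changes state, and $w$ is free before or after the change. The total rate of such transitions is at most
$$C\Pr[w\text{ free}]+\lambda\sum_{w'}\Pr[w,w'\text{ free}]+\Pr[aw\text{ matched}],$$
where $w'$ ranges over the other hubs adjacent to the cell. By (2), this is $O(1/D)$.

Hence $q_\sigma'=\pi_\sigma-\lambda(D_0+Dx)q_\sigma+r_\sigma$, with $\langle|r_\sigma|\rangle=O(D^{-1/2})$.

Multiply this equation by $y_1=\kappa/(\eta+x)$. We have $y_1(D_0+Dx)=D_1+O(1)$ and $|y_1'|\le C$. Therefore

$$\lambda(D_1-1)q_\sigma=y_1\pi_\sigma-(y_1q_\sigma)'+\tilde r_\sigma,\qquad \langle|\tilde r_\sigma|\rangle=O(D^{-1/2}).$$

If $a$ is free in $\sigma$, then by symmetry the left side is exactly the rate at which probability leaves $\sigma$ by matching $a$ to a hub. The same calculation applies to $b$. We obtain

$$(\pi+e)'=\pi Q_{x_n}+r,$$

where $e$ and $r$ are periodic vectors of sum zero, $\sup|e|=O(1/D)$, and $\langle|r|\rangle=O(D^{-1/2})$.

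Let $\pi^*$ be the periodic law of $Q_{x_n}$. Then $z=\pi+e-\pi^*$ satisfies $z'=zQ_{x_n}+r-eQ_{x_n}$. Lemma 1 completes the proof. □

The error in Lemma 4 does not shrink with the amplitude. We therefore cannot follow a very small oscillation through many levels. A continuity argument makes this unnecessary.

Let $p_n$ be the norm of the projection of $x_n$ on the modes $e^{\pm i\omega t}$. Let $\rho_n$ be the norm of the rest of $x_n-f$.

**Lemma 5** *There is an $\alpha>0$, depending only on $\lambda$, with the following property. For all large $D$ and every $n$, some amplitude $s\in[0,\alpha]$ gives $p_n=\alpha$.*

**Proof.** By Lemmas 2 and 4,

$$\|x_{j+1}-f-\Lambda(x_j-f)\|\le C\left(p_j^2+\rho_j^2+D^{-1/2}\right).$$

Choose $\alpha\le f/2$ small, and then $D$ large, so that

$$\beta:=C(2\alpha^2+D^{-1/2})<\alpha\min(g-1,\,1-h).$$

Whenever $p_j,\rho_j\le\alpha$, we have

$$p_{j+1}\ge gp_j-\beta,\qquad \rho_{j+1}\le h\rho_j+\beta\le\alpha. \tag{6}$$

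The quantity $M(s)=\max_{j\le n}p_j$ is continuous in $s$. At $s=0$ the rates are constant in time, so every $x_j$ is constant and $M(0)=0$. Since $p_0=s$, we have $M(\alpha)\ge\alpha$. Choose $s$ with $M(s)=\alpha$.

As $\rho_0=0$, induction with (6) gives $\rho_j\le\alpha$ for all $j\le n$. If $p_j=\alpha$ for some $j<n$, then (6) gives $p_{j+1}>\alpha$, which contradicts $M(s)=\alpha$. So the maximum is attained at $j=n$. □

We now pass to the infinite tree. Let $w$ be the root of $\mathcal T_D$, and let $a$ be a twin adjacent to it. Let $H_n\subset\mathcal T_D$ consist of $w$, its leaves, and $D+1$ copies of $B_n$, each driven with the amplitude from Lemma 5. Let $\nu_n(t)$ be the periodic law on $H_n$.

The first Fourier coefficient of $x_n$ has modulus $\alpha/\sqrt2$. By Lemma 3, for large $D$,

$$\left|\left\langle \nu_n(t)[a\text{ free}]\;e^{-i\omega t}\right\rangle\right|\ge\frac\alpha{\sqrt2}-\frac CD\ge\frac\alpha2 .$$

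The space of matchings of $\mathcal T_D$ is compact, so $\nu_n(0)$ has a weak limit $\nu$ along a subsequence. The distance from $w$ to the terminals tends to infinity. By (1), along this subsequence $\nu_n(t)\to\nu P_t$ for every $t\ge0$. Periodicity passes to the limit. So does the last inequality, by bounded convergence. We have proved the following.

**Theorem 6** *For every $\lambda\ge1000$ there are $\omega,\alpha>0$ such that the following holds for all sufficiently large $D$. The Glauber dynamics for matchings of $\mathcal T_D$ at activity $\lambda$ has an initial distribution $\nu$ with $\nu P_{2\pi/\omega}=\nu$. For some vertex $a$, the function $\chi(t)=\nu P_t[a\text{ free}]$ satisfies*

$$|\langle \chi(t)\,e^{-i\omega t}\rangle|\ge\alpha/2.$$

*In particular, $\nu P_t$ does not converge.*

Recall from Section 1.1 that the Gibbs measure on $\mathcal T_D$ is unique, and that its finite subgraphs mix in $O(n\log n)$ steps.

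**Corollary 7** *Fix $\lambda$ and $D$ as in Theorem 6.*

*(a) From some initial matching, the probability that $a$ is free has no limit.*

*(b) The dynamics has a stationary measure that is not reversible, and hence is not the Gibbs measure.*

*(c) On a ball around $a$ with $n$ edges, the probability that $a$ is free needs time $\Omega(\log n)$, from the worst start, to come within $\alpha/4$ of its stationary value. This is the order of the mixing time of the whole continuous-time chain.*

*(d) For every integer $r\ge1$, there is a nonconstant periodic solution at activity $\lambda/r$ on the multigraph obtained by repeating each edge $r$ times.*

**Proof.** (a) Otherwise $\chi(t)$ would converge, by bounded convergence.

(b) The measure $\bar\nu=\langle\nu P_t\rangle$ is stationary. The measure $\nu^+=\langle(1+\cos\omega t)\,\nu P_t\rangle$ has density at most $2$ with respect to $\bar\nu$. If $\bar\nu$ were reversible, the spectral theorem would show that $\nu^+P_t[a\text{ free}]$ converges. But this probability equals $\langle\chi\rangle+\operatorname{Re}(\chi_1e^{i\omega t})$, where $\chi_1\neq0$ is the first Fourier coefficient of $\chi$.

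(c) The ball has radius $R=\Omega(\log n)$. Start it from the restriction of $\nu$. By (1), the probability that $a$ is free is $\chi(t)+o(1)$ up to a time of order $R$. Somewhere in each period, $\chi$ differs from any given constant by at least $\alpha/2$. Finally, the worst-case deviation from the stationary value is nonincreasing in time.

(d) Forgetting which parallel copy is used gives exactly the dynamics on $\mathcal T_D$ at activity $\lambda$. Start from $\nu$, choosing the copies independently and uniformly. By symmetry they remain independent and uniform at all times. □

Part (d) gives, for every positive activity, a line graph of bounded degree on which the hard-core dynamics does not converge. Taking $\lambda=1000$ and $r\to\infty$ gives examples with arbitrarily large maximum degree $\delta$ and activity $O(1/\delta)$.

## 4 Slow Convergence of Coupling from the Past

The bounding chain of [8] maintains sets $L\subseteq U$ of vertices of $G$. Initially $L$ is empty and $U$ contains every vertex. A step chooses a vertex $v$ uniformly and does the following:

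- With probability $\frac1{1+\lambda}$, it deletes $v$ from both sets.
- Otherwise, it adds $v$ to $U$ if $v$ has no neighbor in $L$, and to $L$ if $v$ has no neighbor in $U$.

Coupling from the past, started $t$ steps back, succeeds with the probability that $L=U$ after $t$ steps.

**Theorem 8** *Let $c>2\ln2\,(1+\ln2)=2.347\ldots$. For every sufficiently large even $\delta$, there are an $\epsilon_0>0$ and arbitrarily large $\delta$-regular line graphs with the following property. At $\lambda=c/\delta$, the probability that $L=U$ within $e^{\epsilon_0n}$ steps is at most $e^{-\epsilon_0n}$, where $n$ is the number of vertices.*

**Proof.** Write $\delta=2d-2$. Let $H$ be a $d$-regular graph on $m$ vertices whose nontrivial eigenvalues have absolute value at most $3\sqrt d$. Arbitrarily large such graphs exist [7]. Let $G$ be the line graph of $H$, so $n=dm/2$. We have $c/2\le\lambda d\le c/2+O(1/d)$. For bounded functions $u_1,u_2$ on the vertices of $H$, with means $\bar u_1,\bar u_2$, the eigenvalue bound gives

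$$\lambda\sum_v\sum_{w\sim v}u_1(v)u_2(w)=\lambda d\,m\,\bar u_1\bar u_2+O(m/\sqrt d). \tag{7}$$

Regard $L$ and $U$ as sets of edges of $H$. By induction, no edge of $L$ meets another edge of $U$. Call the edges of $U\setminus L$ *uncertain*, and let $k_v$ count those at $v$. Let $\ell$ be the fraction of vertices covered by $L$, and let $z$ be the fraction with $k_v\ge1$. Call the remaining vertices *empty*.

Let $y_*>0$ solve $y_*(1+y_*)=c/2$. Our assumption says that $y_*>\ln2$. Fix $y\in(\ln2,y_*)$, and for $k\ge1$ set

$$b_k=\frac yk+\frac{y^2}{k(k+1)}+\frac{y^3}{k(k+1)(k+2)}+\cdots.$$

This sequence is decreasing, and

$$b_1=e^y-1>1,\qquad kb_k=y(1+b_{k+1})\le ye^y.$$

Our potential function is $\Psi=\sum_v(b_1+\dots+b_{k_v})$. It satisfies $zm\le\Psi\le O(\log d)\,zm$, and it vanishes exactly when $L=U$.

By the *drift* of a quantity we mean its expected change in one step, multiplied by $(1+\lambda)n$. The moves that affect $\ell$ or $\Psi$ are:

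- Each edge of $U$ is deleted, at rate $1$.
- An edge with two empty endpoints joins $L$, at rate $\lambda$.
- An edge outside $U$ becomes uncertain, at rate $\lambda$, if neither endpoint is covered by $L$ and at least one is not empty.
- An uncertain edge that meets no other edge of $U$ joins $L$, at rate $\lambda$. This contributes $O(m/d)$ to either drift.

By (7), the drift of $m\ell$ is at most $m\left[\frac c2(1-\ell)^2-\ell\right]+O(m/\sqrt d)$. The bracket vanishes at $\ell_*=y_*/(1+y_*)$, and $\frac c2(1-\ell_*)=y_*$. Choose $\epsilon>0$ with $\frac c2(1-\ell_*-4\epsilon)\ge y$. For large $d$, the drift of $m\ell$ is at most $-\epsilon m/2$ whenever $\ell\ge\ell_*+\epsilon$.

To compute the drift of $\Psi$, we may let the third move include edges that are already uncertain. The error is at most $\lambda\sum_vk_vb_{k_v+1}=O(m/d)$. By (7), the drift of $\Psi$ is then at least

$$\sum_{v:\,k_v\ge1}\big[\lambda d(1-\ell)\,b_{k_v+1}-k_vb_{k_v}\big]+\lambda d\,(1-\ell-z)\,zm\,b_1-O(m/\sqrt d).$$

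Suppose $\ell\le\ell_*+2\epsilon$ and $\epsilon m\le\Psi\le2\epsilon m$. Then $z\le2\epsilon$, so $\lambda d(1-\ell-z)\ge y$. Each bracket is at least $-y$, so the drift is at least

$$y(e^y-2)\,zm-O(m/\sqrt d).$$

Here $z=\Omega(\epsilon/\log d)$. So for large $d$, the drift is at least a positive multiple of $m$.

Now fix $d$ and let $m\to\infty$. A step changes $m\ell$ and $\Psi$ by bounded amounts. For a small constant $\theta>0$, the processes $e^{\theta m\ell}$ and $e^{-\theta\Psi}$ are therefore supermartingales in the respective regions above.

By optional stopping, each time $\ell$ rises above $\ell_*+\epsilon$, it reaches $\ell_*+2\epsilon$ before returning with probability $e^{-\Omega(m)}$. Until that happens, each time $\Psi$ falls below $2\epsilon m$, it reaches $\epsilon m$ before returning with probability $e^{-\Omega(m)}$. Initially $\ell=0$ and $\Psi\ge m>2\epsilon m$. A union bound over the steps proves the theorem. □

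## 5 Comments on Extensions

The degrees in Theorem 6 are large, and we have not tried to optimize them or the constant $1000$. The proof needs one edge at each twin that is much more likely to be matched than the others. It does not apply to the regular tree, or to uniform matchings ($\lambda=1$) of simple graphs.

The activities in Theorem 6 and Corollary 7 are above $\lambda_c(\delta)$ for the line graph. We do not know whether the infinite volume hard-core dynamics converges on every graph of maximum degree $\delta$ when $\lambda<\lambda_c(\delta)$. Our results rule out two natural ways of proving this. By Theorem 6, convergence does not follow from strong spatial mixing together with optimal mixing on finite subgraphs. By Theorem 8, the bounding chain does not coalesce quickly throughout this range. Theorem 8 concerns only the bounding chain, and leaves open whether two copies of the Glauber dynamics with the same updates meet quickly up to $\lambda_c(\delta)$.
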